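# Exact Distributed Prediction-Correction without a Model: An Entropy Threshold for Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a network can track the minimizer of a time-varying, smooth, strongly convex cost with zero asymptotic error, at a fixed sampling period and without a model of the variation. Per sample, each node evaluates one noise-free gradient and sends at most one vector to each neighbor. Memory and local computation are unrestricted.

Let $\kappa$ be the condition number, $c=2\sqrt\kappa/(\kappa+1)$, and $\Delta$ the delay needed to sum over the network. One algorithm tracks exactly every bounded trajectory that obeys an unknown Lipschitz recursion of order $m$, chaotic or not, whose restoration entropy is below $\log(1+c)/(m\Delta)$. Above $-\log(1-c)/m$, in dimension $O(\sqrt\kappa)$, there is a recursion that no deterministic algorithm tracks exactly, even if it is known. For $\Delta=1$ the threshold is therefore asymptotic to $2/(m\sqrt\kappa)$.

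A second algorithm tracks every almost periodic trajectory exactly. For analytic trajectories with $d$ unknown frequencies and known regularity bounds, the optimal worst-case number of samples with error above $\varepsilon$, among deterministic algorithms, is $\Theta(\log^{d+1}(1/\varepsilon))$.

## I. Introduction

Consider $N$ nodes that must follow the solution of

$$x^*(t)=\arg\min_{x\in\mathbb R^n}F(x;t),\qquad F(x;t)=\sum_{i=1}^N f_i(x;t),\tag{1}$$

where only node $i$ has access to $f_i$. The costs are sampled at times $t_k=kT_s$. Only a fixed number of cost evaluations and messages fits between two samples. We write $s_k=x^*(t_k)$.

Prediction-correction methods extrapolate from past samples and refine the result when a new sample arrives [1], [2]. Their guarantees leave an error floor that depends on $T_s$. Bastianello, Simonetto and Carli [1] base their dual-regularized ADMM on this fact: if a floor is present anyway, some bias is worth accepting in return for faster contraction. Primal and primal-dual methods are compared on similar grounds in [3]. A floor is indeed unavoidable for first-order methods when only the speed of $s$ is restricted [4].

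The example in [1], however, has much more structure than bounded speed. It is not quadratic, but it is periodic in time. This suggests asking when the floor can be removed altogether, by nodes that are told nothing about the time variation.

Exact tracking is known for quadratic costs driven by a known linear model [5], and locally for general costs driven by a known exosystem [6]. The latter work also shows that algorithms in its class must contain a model of the exosystem. Parametric models are identified online in [7], [8]. Regret bounds relative to families of dynamics or dictionaries [9], [10] allow general convex costs, but control cumulative errors. We know of no earlier result that gives a vanishing error for general strongly convex costs under unknown nonlinear dynamics, or that quantifies how complex those dynamics may be.

Our main tool is a way of testing many candidate trajectories with one gradient. The gradient is evaluated at a weighted geometric median of the candidates. Every inaccurate prediction then multiplies the weight of a correct candidate by almost $1+c$, whatever the dimension and the scale of the error.

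The paper makes the following contributions.

- We give one distributed algorithm that tracks exactly every bounded trajectory obeying an unknown Lipschitz recursion of order $m$ with restoration entropy below $\log(1+c)/(m\Delta)$ (Theorem 1). For observable Lipschitz exosystems, the asymptotic error is thus zero below a critical sampling period (Corollary 1).
- We prove a converse for deterministic algorithms. For $\Delta=1$ it matches Theorem 1, including the leading constant as $\kappa\to\infty$ (Theorem 2).
- For arbitrary bounded trajectories, we bound the frequency of errors by the topological entropy. We deduce exact tracking of all almost periodic trajectories (Theorem 3), and we find the optimal order of the number of errors for analytic quasi-periodic ones (Theorem 4).

These results concern gradient evaluations and communication. The algorithms are not computationally efficient.

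Several ingredients have precedents. Entropy thresholds are classical for estimation over finite-capacity channels [11], [12], where an encoder sees the state and the dynamics are known. The median step is related to weighted majority [13], to median and centerpoint search [14], [15], and to defensive forecasting [16]. Acting on any model consistent with the data is an idea from robust adaptive control, see [17]. Theorem 3 draws on universal prediction [18] and on forecasting by analogues [19].

**Notation.** The Euclidean norm is $|\cdot|$, and logarithms are natural. For a sequence $u$, we write $u[a,b]=(u_a,\dots,u_b)$ and $\|u[a,b]\|=\max_{a\le j\le b}|u_j|$. The class of $\mu$-strongly convex, $L$-smooth functions is $\mathcal S_{\mu,L}$.

## II. A Reformulation with Delayed Feedback

### A. Problem formulation

The graph is undirected and connected. One communication round takes place between consecutive samples.

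**Assumption 1.** For every $k$, $F(\cdot;t_k)\in\mathcal S_{\mu,L}$, where $0<\mu<L$. The local costs are differentiable.

Set $\kappa=L/\mu$ and $c=2\sqrt\kappa/(\kappa+1)$. Only the sum needs to be convex, and its curvature may change arbitrarily between samples.

In our algorithms all nodes evaluate their gradients at a common point $x_k$. The sum $g_k=\nabla F(x_k;t_k)$ is accumulated up a rooted spanning tree and sent back down. With pipelining, this takes one vector per tree edge, direction and round. Every node knows $g_k$ by time $t_{k+\Delta}$, where $\Delta$ is twice the height of the tree. For a single node, $\Delta=1$.

Each node computes $x_k$ from $g_0,\dots,g_{k-\Delta}$ by the same deterministic rule, with a common convention for all arbitrary choices. The nodes therefore agree at all times.

The feedback satisfies

$$\langle g_k,x_k-s_k\rangle\ge c\,|g_k|\,|x_k-s_k|,\tag{2}$$

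$$\mu|x_k-s_k|\le|g_k|\le L|x_k-s_k|.\tag{3}$$

For (2), apply the arithmetic-geometric mean inequality to the standard bound $(\mu+L)\langle g_k,x_k-s_k\rangle\ge\mu L|x_k-s_k|^2+|g_k|^2$ [20, Thm. 2.1.12].

### B. Median prediction-correction

Let $\chi(y)=\min\{1,\max\{0,y-1\}\}$. For $u\in\mathbb R^n$ and $r>0$, define

$$V(x;u,r)=r\int_0^{|x-u|/r}\chi(y)\,dy,\qquad b(x;u,r)=\nabla_xV=\chi\Big(\frac{|x-u|}{r}\Big)\frac{x-u}{|x-u|}.$$

The function $V$ is convex, continuously differentiable and $1$-Lipschitz in $x$. Throughout, a normalized zero vector is read as zero.

A *list* on an interval $I$ of sample indices is a nonempty finite or countable family of candidates $u^l=(u^l_k)_{k\in I}$. Each has a radius $r_l>0$ and a prior weight $\pi_l>0$, with $\sum_l\pi_l\le1$.

> **Median prediction-correction**
>
> **0. Initialization.** Set $w_k^l=\pi_l$ for the first $\Delta$ indices $k\in I$.
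>
> **1. Prediction.** Choose $x_k$ such that
> $$\sum_l w^l_k\,b(x_k;u^l_k,r_l)=0.\tag{4}$$
>
> **2. Communication.** Evaluate the local gradients at $x_k$ and sum them.
>
> **3. Correction.** When $g_k$ arrives, set
> $$w^l_{k+\Delta}=w^l_k\Big(1+\Big\langle \frac{g_k}{|g_k|},\,b(x_k;u^l_k,r_l)\Big\rangle\Big).\tag{5}$$

The weights stay nonnegative because $|b|\le1$. By (4), their sum is preserved whatever $g_k$ is.

Equation (4) is the optimality condition for the convex function $\sum_lw_k^l\,[V(x;u^l_k,r_l)-V(0;u^l_k,r_l)]$. By dominated convergence, this function divided by $|x|$ tends to $\sum_l\pi_l>0$ as $|x|\to\infty$. Hence a solution exists.

For a finite list we take $x_k$ in the convex hull of the points $u^l_k$. This is possible because projection onto the hull increases none of the distances $|x-u_k^l|$.

**Lemma 1 (Number of errors).** Let $0<2\delta<c'\le1$, and let $I'$ be an initial segment of $I$. Let $v$ be a sequence such that, for $k\in I'$,

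$$\langle g_k,x_k-v_k\rangle\ge c'|g_k||x_k-v_k|,\qquad\text{and}\qquad g_k\neq0\ \text{ if }x_k\ne v_k.$$

If some candidate satisfies $|u^l_k-v_k|\le\delta r_l$ on $I'$, then

$$\#\{k\in I':|x_k-v_k|>3r_l\}\le\frac{\Delta\log(1/\pi_l)}{\log(1+c'-2\delta)}.$$

*Proof.* Drop the index $l$. If $|x_k-u_k|\le r$, the factor in (5) is $1$. Otherwise $x_k\ne v_k$, and

$$\Big\langle\frac{g_k}{|g_k|},x_k-u_k\Big\rangle\ge c'|x_k-v_k|-\delta r\ge c'|x_k-u_k|-2\delta r\ge(c'-2\delta)|x_k-u_k|.$$

So the factor is never below $1$. If $|x_k-v_k|>3r$, then $|x_k-u_k|>2r$, and the factor is at least $1+c'-2\delta$.

Along each residue class modulo $\Delta$, the weight starts at $\pi$ and never exceeds $1$. Summing the resulting bound over the $\Delta$ classes proves the claim. ∎

## III. Distributed Prediction-Correction without a Model

Fix $m\ge1$. The *state* of a sequence $u$ at $k\ge m-1$ is $u[k-m+1,k]$, and its *$T$-future* is $u[k+1,k+T]$.

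**Assumption 2.** The trajectory $s$ is bounded, and there are $m$ and $\Lambda\ge 1$ such that, for all $j,k\ge m-1$,

$$|s_{k+1}-s_{j+1}|\le\Lambda\,\|s[k-m+1,k]-s[j-m+1,j]\|.\tag{6}$$

Equivalently, $s_{k+1}=\Phi(s_{k-m+1},\dots,s_k)$ for some Lipschitz map $\Phi$.

Let $Q_s(T,\delta)$ be the largest size of a set of indices such that, for some $\varepsilon>0$,

- their states are pairwise at most $\varepsilon$ apart, and
- their $T$-futures are pairwise more than $\delta\varepsilon$ apart.

By (6), the distance between two futures is at most $\Lambda^T$ times the distance between the states. Comparing volumes gives $Q_s(T,\delta)\le(1+2\Lambda^T/\delta)^{nm}$. Define

$$h_m(s)=\sup_{\delta>0}\ \limsup_{T\to\infty}\frac1T\log Q_s(T,\delta)\ \le\ nm\log\Lambda .$$

This is the rate at which nearby states produce distinguishable futures, uniformly over scales. It is a trajectory version of the *restoration entropy* of Matveev and Pogromsky [12], and we use that name.

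The nodes know none of $\Phi,m,\Lambda,\mu,L$. They work through a fixed enumeration of all *guesses*. A guess consists of positive integers $m,\Lambda,T,Q$ and rationals $0<2\delta<c'\le1$ such that

$$\Big\lfloor\frac{T-2\Delta}{m}\Big\rfloor>\frac{\Delta\log Q}{\log(1+c'-2\delta)}.\tag{7}$$

Put $\delta'=\delta/(72\Lambda^2)$. A *model* for this guess at an index $k\ge m-1$ is a finite sequence $u_0,\dots,u_{k+T}$ with two properties.

**(M1)** It is bounded by $\Lambda$, satisfies (6), and has $Q_u(T,\delta')\le Q$. Only indices whose windows fit in the sequence are considered.

**(M2)** For all $j\le k$,

$$\langle g_j,x_j-u_j\rangle\ge c'|g_j||x_j-u_j|,\qquad \Lambda^{-1}|x_j-u_j|\le|g_j|\le\Lambda|x_j-u_j|.$$

Finding a model is a finite semialgebraic feasibility problem.

> **Algorithm 1. Model-free prediction-correction**
>
> Set $x_0=\dots=x_{\Delta-1}=0$ and $k_1=0$. Stage $a=1,2,\dots$ has an anchor $k=k_a$. It chooses $x_j$ for $k_a+\Delta\le j<k_{a+1}+\Delta$, as follows.
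>
> 1. Among the first $a$ guesses, take the first that has a model at $k$, and take such a model $u$. If there is none, set $x_{k+\Delta}=0$ and $k_{a+1}=k+1$, and end the stage.
> 2. Set $\varepsilon_a=\Lambda\|g[k-m+1,k]\|+1/a$. Let $J$ be the set of $j\in[m-1,k]$ at which the state of $u$ is within $3\varepsilon_a$ of its state at $k$.
> 3. From the $T$-futures of $u$ at indices in $J$, select a maximal family that is pairwise more than $6\delta'\varepsilon_a$ apart. Regard these as candidates for the samples $k+1,\dots,k+T$, each with weight $1/Q$ and radius $r=\varepsilon_a/(6\Lambda^2)$.
> 4. Run median prediction-correction with this list, starting at sample $k+\Delta$.
> 5. Let $k_{a+1}$ be the first $k'\in[k+\Delta+m-1,\ k+T-\Delta-1]$ such that
> $$\|g[k'-m+1,k']\|\le\varepsilon_a/(2\Lambda).\tag{8}$$
> If there is none, let $k_{a+1}=k+T-\Delta-1$.

The states indexed by $J$ are pairwise within $6\varepsilon_a$, so by (M1) the list has at most $Q$ candidates. The outcome of test (8) is known at time $t_{k'+\Delta}$, which is when the next stage would begin. The algorithm is therefore well defined and causal.

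### A. Convergence analysis

**Theorem 1 (Exact tracking).** Let Assumptions 1 and 2 hold, with

$$h_m(s)<\frac{\log(1+c)}{m\Delta}.$$

Then Algorithm 1 satisfies $|x_k-x^*(t_k)|\to0$.

*Proof.* **Step 1: the guess stabilizes.** Choose rationals $c'\le c$ and $\delta>0$ with $m\Delta h_m(s)<\log(1+c'-2\delta)$. Choose an integer $\Lambda$ that exceeds $\sup_k|s_k|$, $L$, $1/\mu$ and the constant in (6). For large $T$, inequality (7) holds with $Q=Q_s(T,\delta')$. By (2) and (3), the truncations of $s$ are models for this guess at every $k\ge m-1$.

A truncated model is again a model. So a guess that has no model at some index $k\ge m-1$, with $m$ its own order, has none later. Only finitely many guesses precede the one just constructed. Hence the selected guess is eventually constant.

We consider only these later stages, and from now on the parameters denote the final guess. The true trajectory need not be a model for it.

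**Step 2: comparison with a later model.** Let $u^{(a)}$ be the model of stage $a$, and set

$$\mathcal W_a=\{u^{(a)}[j-m+1,j+T]:\ m-1\le j\le k_a\}.$$

These sets lie in one bounded subset of a finite-dimensional space. They therefore form a totally bounded family in the Hausdorff distance.

Cover this family by finitely many classes of small diameter. All but finitely many stages belong to a class that is visited infinitely often. Consequently there are $\eta_a\to0$ and stages $a'\ge a+\Delta$ such that $\mathcal W_a$ and $\mathcal W_{a'}$ are within $\eta_a$.

Fix $a$, and write $k=k_a$, $u=u^{(a)}$ and $v=u^{(a')}$. Since $k_{a'}\ge k_{a+1}+\Delta-1$, the sequence $v$ satisfies (M2) at every sample of stage $a$. By the Hausdorff bound, some $j\in[m-1,k]$ satisfies

$$\|v[k-m+1,k+T]-u[j-m+1,j+T]\|\le\eta_a.\tag{9}$$

By (M2), the states of both $u$ and $v$ at $k$ are within $\varepsilon_a$ of $x[k-m+1,k]$. Therefore

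$$\|u[j-m+1,j]-u[k-m+1,k]\|\le2\varepsilon_a+\eta_a.\tag{10}$$

**Step 3: growth within a stage is bounded.** Let $i$ be a sample of stage $a$. By (6), every candidate is within $3\Lambda^T\varepsilon_a$ of $u_i$ at this sample. The same holds for $x_i$, which lies in their convex hull.

By (6), (9) and (10), we have $|u_i-v_i|\le\Lambda^T(2\varepsilon_a+\eta_a)+\eta_a$. Property (M2) for $v$ then gives

$$|g_i|\le\Lambda|x_i-v_i|\le5\Lambda^{T+1}(\varepsilon_a+\eta_a).\tag{11}$$

The $m$ samples that define $\varepsilon_{a+1}$ belong to stage $a$. Hence

$$\varepsilon_{a+1}\le5\Lambda^{T+2}(\varepsilon_a+\eta_a)+1/a.\tag{12}$$

**Step 4: contraction.** Suppose $\eta_a\le6\delta'\varepsilon_a$. Then $j\in J$ by (10). By (9) and the maximality of the list, some candidate is within $12\delta'\varepsilon_a=\delta r$ of $v[k+1,k+T]$.

Assume that test (8) is never passed. The stage then includes the $T-2\Delta$ samples $k+\Delta,\dots,k+T-\Delta-1$. Apply Lemma 1 to $v$. By (7), fewer than $\lfloor(T-2\Delta)/m\rfloor$ of these samples have $|x_i-v_i|>3r$.

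Some block of $m$ consecutive samples therefore has $|g_i|\le3\Lambda r=\varepsilon_a/(2\Lambda)$ throughout. This block passes (8), a contradiction. So the test is passed, and $\varepsilon_{a+1}\le\varepsilon_a/2+1/a$.

**Step 5: conclusion.** If Step 4 does not apply, then $\varepsilon_a<\eta_a/(6\delta')$, and we use (12). In both cases,

$$\varepsilon_{a+1}\le\tfrac12\varepsilon_a+K\eta_a+1/a$$

with $K$ independent of $a$. Thus $\varepsilon_a\to0$. By (11), $g_k\to0$, and (3) finishes the proof. ∎

For costs driven by a differential equation, the theorem gives a condition on the sampling period.

**Corollary 1 (Critical sampling period).** Let Assumption 1 hold. Let $x^*(t)=\phi(\theta(t))$, where $\phi$ is Lipschitz and $\theta$ is a bounded trajectory of an autonomous $\ell$-Lipschitz vector field on $\mathbb R^p$. Suppose that, for some $m$ and $K$, the observability condition

$$|\theta(t_k)-\theta(t_j)|\le K\|s[k,k+m-1]-s[j,j+m-1]\|$$

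holds for all $j,k$. If $T_s<\log(1+c)/(m\Delta p\ell)$, then Algorithm 1 has zero asymptotic error.

*Proof.* Observability and Grönwall's inequality give Assumption 2.

Take indices whose states are pairwise within $\varepsilon$ and whose $T$-futures are pairwise more than $\delta\varepsilon$ apart. The corresponding points $\theta(t_{k-m+1})$ are pairwise within $K\varepsilon$. By Grönwall's inequality, they are also separated by a constant multiple of $\delta\varepsilon e^{-\ell T_s(T+m)}$. Comparing volumes in $\mathbb R^p$ gives $h_m(s)\le p\ell T_s$, and Theorem 1 applies. ∎

The next result shows that an entropy condition is necessary. In our lower bounds, an *algorithm* is any deterministic procedure in which each node evaluates one gradient of its current cost per sample. Communication is unlimited. The estimate may differ from the query point, and may be chosen after the current gradient is seen.

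**Theorem 2 (Converse).** Let $M=\lceil1/c\rceil$, $n=M+1$, $m\ge1$ and

$$h>\frac1m\log\frac{M}{M-1}.$$

There is a Lipschitz recursion $\Phi$ of order $m$ with the following property. On every network, and for every algorithm, even one that knows $\Phi,\mu,L$, there are quadratic costs satisfying Assumption 1 such that

- $s$ is bounded, obeys $\Phi$, and has $h_m(s)\le h$;
- the tracking error does not tend to zero.

*Proof.* See Appendix A. ∎

### B. Trade-offs

For $\Delta=1$, the critical value of $m\,h_m$, uniformly over dimensions, lies between

$$\log(1+c)\qquad\text{and}\qquad\log\frac M{M-1}\le-\log(1-c).$$

Both bounds equal $2/\sqrt\kappa+O(1/\kappa)$. They also meet in the limit as $1/c$ decreases to a positive integer. One gradient thus offsets about $2/\sqrt\kappa$ nats of entropy. We do not know whether the factor $\Delta$ is necessary on larger networks.

**Remark 1.** Theorem 1 uses the costs only through (2) and (3). Suppose instead that $\mathcal T_k$ is a $\lambda$-contraction with fixed point $s_k$, and put $g_k=x_k-\mathcal T_kx_k$. Squaring $|x_k-s_k-g_k|\le\lambda|x_k-s_k|$ gives (2) with $c=\sqrt{1-\lambda^2}$. Also, (3) holds with constants $1\mp\lambda$.

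This covers one iteration of the dual-regularized ADMM of [1], provided its full residual reaches all nodes within $\Delta$ samples. If its fixed points satisfy the hypotheses of Theorem 1, the tracking term in the error bound of [1] disappears. Only the regularization bias remains.

### C. Communication complexity

At each sample a node sends one vector of $\mathbb R^n$ to each of its tree neighbors, for $2(N-1)$ vectors in total. Lists, weights and models are never transmitted. The price is paid in local computation and in memory, which grows with time. In particular, Algorithm 1 is not a finite-dimensional time-invariant system, so it does not conflict with the internal model principle of [6].

## IV. Almost Periodic Costs

A periodic signal need not obey a recursion of finite order. For example, it may be constant over part of its period. We now drop Assumption 2.

For bounded $s$, let $\mathcal N(T,\varepsilon)$ be the least number of $\varepsilon$-balls that cover all its windows of length $T$. Its topological entropy is

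$$h_{\rm top}(s)=\sup_{\varepsilon>0}\ \inf_{T\ge1}\frac1T\log\mathcal N(T,\varepsilon).$$

An integer $\tau$ is an *$\varepsilon$-period* of a two-sided sequence if $\sup_k|s_{k+\tau}-s_k|\le\varepsilon$. We call $s$ *almost periodic* if it extends to a two-sided sequence whose $\varepsilon$-periods have bounded gaps, for every $\varepsilon>0$. Samples of continuous periodic and quasi-periodic functions are almost periodic for every $T_s$. By Bochner's criterion, the translates of such a sequence are totally bounded in the supremum norm, so $h_{\rm top}(s)=0$.

**Theorem 3.** There is one algorithm, with the gradient and communication budget of Section II and no knowledge of the costs, that produces queries $x_k$ and estimates $\hat x_k$ with the following properties under Assumption 1.

(i) If $s$ is bounded, then for every $\varepsilon>0$,

$$\limsup_{T\to\infty}\frac{\#\{k<T:|x_k-s_k|>\varepsilon\}}T\le\frac{\Delta\,h_{\rm top}(s)}{\log(1+c)}.$$

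(ii) If $s$ is almost periodic, then $|\hat x_k-s_k|\to0$.

*Proof.* See Appendix B. ∎

Part (ii) puts no restriction on $\kappa$, $\Delta$ or $T_s$, and needs no differentiability in time. With more regularity we can count the errors.

Let $\mathcal Q=\mathcal Q(d,\sigma,B)$ consist of the sequences $s_k=\phi(k\omega)$, where $\omega\in\mathbb R^d$ is arbitrary and $\phi:\mathbb R^d\to\mathbb R^n$ is $2\pi$-periodic in each variable. We require that $\phi$ extend holomorphically to $\max_i|\operatorname{Im}\theta_i|<\sigma$, with $|\phi|\le B$ there.

**Theorem 4 (Optimal number of errors).** Fix $d\ge1$, $\sigma,B>0$, and $n,\mu,L,\Delta$. There is a constant $K$ such that the following hold.

(i) Some algorithm with the budget of Section II, knowing these parameters but not $\phi$ or $\omega$, satisfies

$$|\hat x_k-s_k|\le K\exp\big(-k^{1/(2d+4)}/K\big),$$

$$\#\{k\ge0:|\hat x_k-s_k|>\varepsilon\}\le K\log^{d+1}(1/\varepsilon).$$

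These bounds hold for all $k$, all $\varepsilon\le1/K$, and all costs satisfying Assumption 1 with $s\in\mathcal Q$.

(ii) For every algorithm and every $\varepsilon\le1/K$, some such costs force at least $K^{-1}\log^{d+1}(1/\varepsilon)$ samples with error above $\varepsilon$.

*Proof.* See Appendix C. ∎

As in Theorem 2, the lower bound uses the freedom of the curvature to vary between samples.

**Example.** The experiment of [1] uses

$$f_i(x;t)=\tfrac12(x-b_i(t))^2+\log(1+e^{x-a_i}),$$

where the $b_i$ are sinusoids of a common frequency. Their mean $\bar b$ is again a sinusoid, and $x^*(t)=G(\bar b(t))$ for an analytic bi-Lipschitz function $G$. Hence $s\in\mathcal Q(1,\sigma,B)$ for suitable $\sigma$ and $B$.

This problem can therefore be tracked with zero asymptotic error on any connected network and at any sampling period. Only $O(\log^2(1/\varepsilon))$ samples need ever have error above $\varepsilon$.

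## V. Conclusions

With noise-free gradients and unrestricted local resources, a fixed sampling period does not by itself force an error floor. One gradient per node and sample suffices for all almost periodic trajectories, and for bounded Lipschitz recursions below an entropy threshold. For deterministic algorithms and $\Delta=1$, we determined that threshold to leading order in $\kappa$. Efficient implementations, noisy gradients and the exact dependence on the network remain open.

## Appendix

### A. Proof of Theorem 2

We take $f_1=F$ and $f_i=0$ for $i>1$, so only one query per sample is informative. Put $c_0=1/(M-1)$, which exceeds $c$, and put $\lambda=(L-\mu)/(L+\mu)=\sqrt{1-c^2}$.

Let $v_1,\dots,v_M\in\mathbb R^{M-1}$ be the unit vertices of a regular simplex. Thus $\sum_av_a=0$, and $\langle v_a,v_{a'}\rangle=-c_0$ for $a\ne a'$. We embed them in $\mathbb R^{M+1}$ by appending two zeros.

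**A code.** Let $\varrho=(1-1/M)^q$, and draw $\lceil(q\log M+1)/\varrho\rceil$ words independently and uniformly from $\{1,\dots,M\}^q$. A given word differs from a random one in every position with probability $\varrho$. By a union bound over the $M^q$ words, there is a set $\mathcal C$ of at most this size such that every word differs everywhere from some member of $\mathcal C$. Fix $q$ so large that $\log|\mathcal C|/(mq)\le h$.

**The trajectories.** Consider strings $y=(p,w_1,w_2,\dots)$ with $p\in\{1,\dots,q\}$ and $w_i\in\mathcal C$. Define a map $S$ as follows. If $p<q$, it increases $p$ by one. If $p=q$, it sends $y$ to $(1,w_2,w_3,\dots)$.

Let $\beta=2\max\{q,|\mathcal C|\}$. Label the phases, and likewise the codewords, by distinct even digits in base $\beta$. Let $\iota(y)\in[0,1]$ be the number with digit string $y$. If two strings first differ in position $i\ge0$, their values of $\iota$ differ by an amount in $[\beta^{-i-1},\beta^{-i}]$.

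For a small $\eta>0$, define

$$P_\pm(y)=\big(v_{w_1(p)},\ \eta\,\iota(y),\ \pm\eta\big)\in\mathbb R^{M+1}.$$

Set $s_{mk}=P_\pm(S^ky)$, with a fixed sign, and $s_j=0$ when $m\nmid j$.

Each state has exactly one nonzero entry, and that entry has norm at least $1$. The next value is zero unless this entry is the oldest. In that case it is obtained by the map $P_\pm(y)\mapsto P_\pm(Sy)$, which is Lipschitz by the estimate on $\iota$. All these trajectories therefore obey one Lipschitz recursion $\Phi$ of order $m$.

To bound the entropy, choose $i\ge0$ with $\beta^{-i-1}<\min\{\varepsilon,1\}\le\beta^{-i}$. States that are pairwise within $\varepsilon$ share their first $i-O(1)$ digits. Two states have futures within $\delta\varepsilon$ if they agree in the position of the nonzero entry and in their first $i+T/(mq)+O(1)$ digits. The constants do not depend on $\varepsilon$ or $T$. Hence $Q_s(T,\delta)=O(|\mathcal C|^{T/(mq)})$, and $h_m(s)\le h$.

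**The gradients.** When $m\nmid j$, use $F(x;t_j)=\mu|x|^2/2$. At the other samples, given the query $x$, choose $a$ maximizing $\langle x,v_a\rangle$. Put $z=-v_a/c_0$, and answer

$$g=\frac{2\mu L}{\mu+L}(x-z).$$

Since $\langle x,v_a\rangle\ge0$, we have $|x-z|\ge1/c_0$. For $a'\ne a$,

$$|z-v_{a'}|=\sqrt{1-c_0^2}\,/c_0<\lambda/c_0.$$

So $\eta$ can be fixed small enough that every point $s=P_\pm(y)$ with $w_1(p)\ne a$ satisfies $|z-s|\le\lambda|x-z|$.

For such a point there is a symmetric matrix $R$, a scaled reflection, of norm at most $\lambda$ and with $R(x-z)=z-s$. Define $H$ by

$$H^{-1}=\frac{\mu+L}{2\mu L}(I+R).$$

Its eigenvalues lie in $[\mu,L]$, and $H(x-s)=g$. The answer is thus the gradient at $x$ of an admissible quadratic with minimizer $s$.

**Conclusion.** The answers depend only on the queries. They therefore determine the whole run of the algorithm, including the sequence of symbols $a$. Split that sequence into words of length $q$, and choose $w_i\in\mathcal C$ to differ everywhere from the $i$-th word.

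With $y=(1,w_1,w_2,\dots)$, both signs give costs consistent with the entire run. The two trajectories are $2\eta$ apart at every $m$-th sample. For at least one of them, the error has limit superior at least $\eta$. ∎

### B. Proof of Theorem 3

**Part (i).** Enumerate all pairs $(W_l,r_l)$, $l\ge1$, where $r_l>0$ is rational and $W_l$ is a finite nonempty set of rational windows of a common length $T_l$.

Divide time into epochs, with $q$ samples in epoch $q$. In each epoch restart median prediction-correction with the following list. For every $l\le q$, include all concatenations of $\lceil q/T_l\rceil$ windows from $W_l$, truncated to length $q$. Give each of them radius $r_l$ and weight $2^{-l}|W_l|^{-\lceil q/T_l\rceil}$.

Fix $\varepsilon>0$ and $0<\delta<c/2$. By the definition of $h_{\rm top}$, there is an $l$ such that

- $3r_l\le\varepsilon$;
- $W_l$ approximates every window of $s$ of length $T_l$ within $\delta r_l$;
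- $\log|W_l|\le T_l(h_{\rm top}(s)+\delta)$.

By Lemma 1, the number of errors above $\varepsilon$ in epoch $q\ge l$ is at most

$$\frac{\Delta\,\big(l\log2+\lceil q/T_l\rceil\log|W_l|\big)}{\log(1+c-2\delta)}.$$

Sum over the epochs, divide by the elapsed time, and let $\delta\to0$.

**Part (ii).** Let $q=\lfloor k/4\rfloor$. If $q<\Delta$, set $\hat x_k=x_k$. Otherwise define

$$\beta_k=\frac1k+\frac1k\sum_{j\le k-\Delta}\min\{1,|g_j|\},\qquad D_k(\tau)=\frac1q\sum_{j=2q+1}^{3q}\min\{1,|x_j-x_{j-\tau}|\}$$

for $q<\tau\le2q$. Keep the $\min\{q,\lceil q\sqrt{\beta_k}\rceil\}$ shifts with the smallest $D_k$. Among them, let $\tau_k$ minimize $|g_{k-\tau}|$, and output $\hat x_k=x_{k-\tau_k}$. All the data used are available at time $t_k$.

Let $s$ be almost periodic. Part (i) and (3) give $\beta_k\to0$. Averaging over the retained shifts gives, for large $k$,

$$\min\{1,|g_{k-\tau_k}|\}\le\frac{k\beta_k}{q\sqrt{\beta_k}}\to0.$$

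Hence $|\hat x_k-s_{k-\tau_k}|\to0$. It remains to show that $|s_k-s_{k-\tau_k}|\to0$.

Define $D^*_k$ like $D_k$, with $s$ in place of $x$. By (3), $|D_k-D_k^*|=O(\beta_k)$ uniformly in $\tau$. For each $\varepsilon$, the $\varepsilon$-periods eventually occupy a fixed positive fraction of $(q,2q]$, and they have $D_k^*\le\varepsilon$. The retained fraction tends to zero. Therefore $D^*_k(\tau_k)\to0$.

Suppose that $|s_k-s_{k-\tau_k}|\ge3\varepsilon$ for some $\varepsilon\in(0,1)$ and infinitely many $k$. For those $k$, we have $|s_j-s_{j-\tau_k}|\ge\varepsilon$ whenever $k-j$ is an $\varepsilon$-period. Such $j$ occupy a fixed positive fraction of $(2q,3q]$. This contradicts $D_k^*(\tau_k)\to0$. ∎

### C. Proof of Theorem 4

Implicit constants depend only on the fixed parameters.

**The algorithm.** The Fourier coefficient of $\phi$ at $\nu\in\mathbb Z^d$ has norm at most $Be^{-\sigma|\nu|_1}$. For $j\ge1$, truncate the series at $|\nu|_1=O(j)$. Round the $O(j^d)$ remaining coefficients, and $\omega$ modulo $2\pi$, to $O(j)$ bits each.

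This gives a set $\mathcal L_j$ of $\exp(O(j^{d+1}))$ sequences that approximates every member of $\mathcal Q$ within $(c/4)2^{-j}$ on $0\le k\le2^j$.

Run median prediction-correction on the union of these sets. Give the members of $\mathcal L_j$ radius $2^{-j}$ and weight $2^{-j}/|\mathcal L_j|$. Lemma 1 yields

$$\#\{k\le2^j:|x_k-s_k|>3\cdot2^{-j}\}=O(j^{d+1}).\tag{13}$$

Call $u\in\mathcal Q$ *consistent at $k$* if $|u_i-x_i|\le|g_i|/\mu$ for all $i\le k-\Delta$. Let $\hat x_k$ be the projection of $x_k$ onto the closed convex hull of the values $u_k$ of consistent sequences. Since $s$ is consistent,

$$|\hat x_k-s_k|\le\min\Big\{|x_k-s_k|,\ \sup_{u\text{ consistent}}|u_k-s_k|\Big\}.\tag{14}$$

**Part (i).** Let $u$ be consistent at $k$, with frequency vector $\omega'$, and put $v=u-s$. Take $j\ge4$ with $k\le2^j$, and let $p=\lfloor j/4\rfloor$. By (3) and (13), all but $O(j^{d+1})$ indices $i\le k$ satisfy

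$$|v_i|\le3(1+\kappa)2^{-j}.\tag{15}$$

Let $E$ be the set of integers $1\le\tau\le k/(2p)$ such that every coordinate of $\tau\omega$ is within $\sigma/(4p)$ of $2\pi\mathbb Z$. Partition the torus into $O(p^d)$ cubes of side at most $\sigma/(4p)$. The pigeonhole principle gives $|E|+1=\Omega(k/p^{d+1})$. Define $E'$ from $\omega'$ in the same way.

Draw $\tau\in E$ and $\tau'\in E'$ independently and uniformly. Fix $(a,a')\in\{0,\dots,p\}^2$ other than $(0,0)$. The index $k-a\tau-a'\tau'$ lies in $[0,k)$, and it violates (15) with probability $O(j^{d+1})/\min\{|E|,|E'|\}$. Hence, if $k\ge K_1j^{2d+4}$ for a large constant $K_1$, some pair $(\tau,\tau')$ makes (15) hold at all these indices.

Write $(\partial_\tau v)_i=v_i-v_{i-\tau}$. For every integer $i$, the function $a\mapsto s_{i-a\tau}$ extends holomorphically to $|\operatorname{Im}a|<4p$, with bound $B$. A $p$-th difference is an average of $p$-th derivatives, so Cauchy's estimate gives

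$$|(\partial_\tau^ps)_i|\le p!\,B/(4p)^p\le B4^{-p}.$$

The same bound holds for $\partial_{\tau'}^pu$. The two difference operators commute, so $|(\partial_\tau^p\partial_{\tau'}^pv)_k|\le2B2^{-p}$.

Expand this double difference. Its term with $(a,a')=(0,0)$ is $v_k$, and the other coefficients have total absolute value at most $4^p$. By (15),

$$|v_k|\le2B2^{-p}+3(1+\kappa)4^p2^{-j}=O(2^{-j/4}).$$

Take $j=\lfloor(k/K_1)^{1/(2d+4)}\rfloor$, which satisfies $j\ge4$ and $k\le2^j$ for large $k$. With (14), this proves the first bound. Small $k$ are covered by $|v_k|\le2B$.

Now let $j=\lceil\log_2(3/\varepsilon)\rceil$. By the first bound, errors above $\varepsilon$ occur only for $k=O(j^{2d+4})$. For small $\varepsilon$ these indices are below $2^j$. Then (13) and (14) give the second bound.

**Part (ii).** Again take $f_1=F$ and the other costs zero. It suffices to treat $n=1$, since further coordinates can be given a fixed quadratic cost.

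For an integer $R\ge1$, set $P=R^d$ and $\omega=(2\pi/P)(1,R,\dots,R^{d-1})$. As $\nu$ ranges over $\{0,\dots,R-1\}^d$, the numbers $\nu\cdot\omega$ range over all frequencies of period $P$. By discrete Fourier expansion, $\mathcal Q$ contains every $P$-periodic sequence with values in $[0,A]$, where $A=Be^{-\sigma dR}/P$.

For each residue modulo $P$, maintain a closed interval $I$ of possible values, initially $[0,A]$. At a sample with that residue, proceed as follows.

1. Given the query $x$, let $y$ be the endpoint of $I$ farthest from $x$. Answer $g=\mu(x-y)$.
2. Restrict $I$ to the subinterval at $y$ of length $(1-1/\kappa)|I|/2$. Every point $s$ of this subinterval has $g/(x-s)\in[\mu,L]$, so it minimizes an admissible quadratic with gradient $g$ at $x$.
3. After the estimate is announced, keep the outer third of the interval that is farther from the estimate.

Each visit multiplies the length by $\varrho=(1-1/\kappa)/6$, and forces an error of at least half the new length. The nested intervals define a $P$-periodic trajectory consistent with all the answers.

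Each residue therefore contributes at least $\log(A/(2\varepsilon))/\log(1/\varrho)-1$ errors above $\varepsilon$. Choose $R=\lfloor\log(1/\varepsilon)/(4\sigma d)\rfloor$. For small $\varepsilon$ we have $\log(A/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$. The total over the $R^d$ residues is then $\Omega(\log^{d+1}(1/\varepsilon))$. ∎
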